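# Counting the modes of the tripod likelihood

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how many well-conditioned modes the likelihood of a two component mixture of independence models can have. For the tripod model with $m$ states at each leaf, the largest number is $m^{(3/2+o(1))m}$. With $n$ leaves, $3/2$ is replaced by $n(n-2)/2$. For many binary leaves and samples of size at most $N$, the largest number is $(\log N)^{(1/2+o(1))n}$ over a wide range of $N$. The lower bounds come from explicit samples. The upper bounds rest on the fact that a rare category has a choice of latent class only when it acts jointly with a second one.

## 1 Introduction

Anaya-Izquierdo, Critchley, Marriott and Vos [1] use the tripod model to show what changes when the $-1$-convex hull of an exponential family is replaced by its *two-hull*, the set of two component mixtures. The two-hull is not convex, and its likelihood can have several modes. They propose to find these by approximating the two-hull with $-1$-convex polytopes and maximising over each one. A polytope accounts for at most one mode, so it is natural to ask how many modes there can be.

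Earlier work has taken three directions. The first exhibits multimodality in examples, as in [9] for latent class models and [6] for Gaussian mixtures. The second describes the model by equations and inequalities [5], and leads to an exact solution of the likelihood problem for the binary tripod [3]. The third counts complex critical points, with detailed results for two leaves in [10] and [15]. To my knowledge, no rate of growth has been established for the number of modes itself.

This paper has three objectives: (1) to construct samples with very many modes, all interior and well conditioned, (2) to find the exact leading exponent for the number of such modes when the number of leaves is fixed, and (3) to find its dependence on the sample size when there are many leaves.

The key idea is to follow, for each state of each leaf, the smaller of its two class masses. Given the other parameters, this mass solves a monotone equation. A choice between modes therefore requires two masses of similar size to support one another through a shared cell, and this halves the exponent. An entropy argument then shows that the freedom to choose *which* masses are paired adds almost nothing.

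### 1.1 Examples

Two examples run through the paper. A mode is called regular when the observed information there is at least a fixed fraction of the complete data information; see Definition 2.1.

**Example 1. Tripod model.** Three variables with $m$ states each are independent given a hidden binary variable. Bézout's theorem allows $m^{(6+o(1))m}$ modes. The largest number of regular modes turns out to be $m^{(3/2+o(1))m}$.

**Example 2. Binary $n$-pod.** This is the usual two class latent class model for $n$ binary items. It can have $2^{n^2/8-O(n)}$ regular modes, which exceeds every fixed power of the number of cells. The example also illustrates the role of the sample size.

### 1.2 Structure of paper

Section 2 defines regular modes and gives their local properties. Section 3 constructs samples with many of them, and Section 4 gives the matching upper bounds. Section 5 records what remains open. Proofs are in the two appendices.

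## 2 Likelihood in the two-hull

### 2.1 Modes and missing information

Throughout, there are $n\ge3$ leaves with $m\ge2$ states each, and $d=n(m-1)$. A *cell* is a point $x\in\{0,\dots,m-1\}^n$. A *level* is a pair $e=(i,a)$ of a leaf and a state, and $e\in x$ means $x_i=a$.

The two-hull $\mathcal M$ is the closed subset of the simplex formed by mixtures of two independence distributions. A sample with relative frequencies $u_x$ has normalised log-likelihood $\ell(\pi)=\sum_{u_x>0}u_x\log\pi_x$. A *mode* is a strict local maximiser of $\ell$ on $\mathcal M$. Modes are distributions, so label switching is not counted.

An interior parameter point consists of positive masses $\mu_{c,e}$, one for each class $c\in\{1,2\}$ and each level $e$. They satisfy $\sum_a\mu_{c,(i,a)}=w_c$ for all $i$, where $w_1+w_2=1$. Put
$$p(c,x)=w_c^{1-n}\prod_{e\in x}\mu_{c,e},\qquad \pi_x=p(1,x)+p(2,x),\qquad r_c(x)=p(c,x)/\pi_x ,$$
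and write $\bar c$ for the class other than $c$.

The distributions $p$ form a full exponential family. Its $+1$-geodesics are $p_t\propto p\exp(t\phi)$ with $\phi$ *additive*, that is, $\phi(c,x)=\sum_{e\in x}\phi_{c,e}$. Along such a geodesic,
$$\ell''(t)=\sum_xu_x\operatorname{Var}_{p_t}(\phi\mid x)-\operatorname{Var}_{p_t}(\phi).\tag{2.1}$$
The point is stationary exactly when
$$\mu_{c,e}=\sum_{x\ni e}u_xr_c(x)\quad\text{for all }c,e.\tag{2.2}$$

**Definition 2.1.** Let $0<\delta\le1/2$. An interior stationary point is *$\delta$-regular* if, for all additive $\phi$,
$$\sum_xu_x\operatorname{Var}_p(\phi\mid x)\le(1-\delta)\operatorname{Var}_p(\phi).\tag{2.3}$$
A mode is $\delta$-regular if it comes from such a point. The largest number of $\delta$-regular modes over samples of size at most $N$ is $R_\delta(n,m;N)$. The largest number over all samples is $R_\delta(n,m)$.

Condition (2.3) says that the fraction of missing information, which is the local rate of the EM algorithm [8], is at most $1-\delta$. Every interior mode with nonsingular observed information is $\delta$-regular for some $\delta$.

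For comparison, the routine algebraic argument gives the following bound. It covers all modes, including those on the boundary.

**Lemma 2.1.** *No sample has more than $2nm^n(2nm^{n-1})^d$ modes.*

*Proof.* See Appendix 1.

### 2.2 Fingerprints

Put $\varepsilon=\delta/(32n)$, and call $[z]=\lfloor\varepsilon^{-1}\log z\rfloor$ the *rounded value* of $z>0$. The *fingerprint* of a parameter point is the list of all $[\mu_{c,e}]$ and $[w_c]$. The next result reduces the problem to counting fingerprints.

**Lemma 2.2.** *Fix a sample of size at most $N$.*

*(a) At a $\delta$-regular point, $\sum_{x\ni e}u_xr_c(x)^2\ge\delta\mu_{c,e}$ for all $c,e$.*

*(b) Over all $\delta$-regular points, each entry of the fingerprint takes at most $C\varepsilon^{-1}\min\{m^n\log(m^n/\delta),\log(N/\delta)\}$ values, with $C$ absolute.*

*(c) Distinct $\delta$-regular points have distinct fingerprints.*

*Proof.* See Appendix 1.

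### 2.3 The equation of a single level

By (2.2), $\mu_{1,e}+\mu_{2,e}$ equals the observed margin $U_e=\sum_{x\ni e}u_x$. Let $s_e$ be the smaller of these two masses and $c(e)$ its class, breaking ties arbitrarily.

The *coarse data* of a point are the classes $c(e)$, the rounded values of the larger masses, and $[w_1],[w_2]$. Each larger mass lies in $[U_e/2,U_e]$, so it has at most $\varepsilon^{-1}$ possible rounded values.

For $x\ni e$ and $c=c(e)$, define
$$b_e(x)=\Big(\frac{w_c}{w_{\bar c}}\Big)^{n-1}\mu_{\bar c,e}\prod_{f\in x,\,f\ne e}\frac{\mu_{\bar c,f}}{\mu_{c,f}},\qquad \rho_e(x)=\frac{u_xr_c(x)}{s_e}=\frac{u_x}{s_e+b_e(x)}.\tag{2.4}$$
Equation (2.2) says that $\rho_e$ is a probability distribution on the cells containing $e$. Given the $b_e(x)$, this is a monotone equation for $s_e$.

There are fewer than $4n$ factors in $b_e(x)$. Hence the coarse data, together with $[s_f]$ for the other levels $f$ of $x$, determine a number $\hat b(x)$ with
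$$b_e(x)\le\hat b(x)\le\exp(\delta/8)\,b_e(x).\tag{2.5}$$
Regularity allows $s_e$ to be recovered from such approximations.

**Lemma 2.3.** *Let $e$ be a level at a $\delta$-regular point. Given $\hat b(x)\in[0,\infty]$ for each $x\ni e$, put*
$$F(\sigma)=\sum_{x\ni e}\frac{u_x}{\sigma+\hat b(x)},\qquad \hat s_e=\inf\{\sigma>0:F(\sigma)\le1+\delta/8\}.$$

*(a) If $F(s_e)\le1+\delta/8$, then $\hat s_e\le s_e$.*

*(b) If $\hat b\le\exp(\delta/8)\,b_e$ outside a set of $\rho_e$-measure at most $\delta/4$, then $\hat s_e\ge s_e/4$.*

*Proof.* See Appendix 1.

## 3 Samples with many modes

The samples used here have counts proportional to powers of a small number, a device used for complex critical points in [2]. Finding modes then reduces to checking inequalities between exponents.

**Definition 3.1.** Let $S$ be a set of cells with non-negative integer exponents $\omega(x)$. Let $S=S_1\sqcup S_2$, where each $S_c$ covers every level and contains a cell with $\omega=0$. Put
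$$\gamma_{c,e}=\min\{\omega(x):x\in S_c,\ x\ni e\},\qquad G_c(x)=\sum_{e\in x}\gamma_{c,e}.$$
The *margin* of $x\in S_c$ is $g(x)=G_{\bar c}(x)-G_c(x)$. The partition is *stable* if, for both $c$, all $x\in S_c$ and all $e\in x$,
$$g(x)\ge1,\qquad \omega(x)+g(x)\ge\gamma_{\bar c,e}+1.\tag{3.1}$$

The first inequality makes each cell prefer its own class. The second makes its contribution to the other class negligible.

**Lemma 3.1.** *Let $K=m^n$ and $\tau=(2Km)^{-2n-2}$. Let the counts be proportional to $\tau^{\omega(x)}$ on $S$ and zero elsewhere. Each stable partition gives a $\frac12$-regular point with $r_c>1/2$ on $S_c$ and $\mu_{c,e}/w_c\le2K\tau^{\gamma_{c,e}}$.*

*Proof.* See Appendix 1.

To obtain many stable partitions, the levels are divided into common and rare ones. The common levels provide many well separated values of the posterior odds. The rare levels are paired, and each pair is observed along a ladder of cells running through these values. Every ladder can be cut at any rung, independently of the others.

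**Theorem 3.1.** *Let $1\le h_i\le m$ be integers, at least three of which exceed $1$, and put $P=h_1\cdots h_n$. Suppose that the levels $(i,a)$ with $a\ge h_i$ are divided into pairs, each lying on two different leaves. Then there is a sample with $\log N\le Cn^3P\log m$, with $C$ absolute, having at least*
$$\prod_{\text{pairs }\{(i,a),(j,b)\}}\Big\lfloor\frac{P}{2h_ih_j}\Big\rfloor$$
*modes that are $\frac12$-regular.*

*Proof.* See Appendix 1.

**Example 1 (continued).** Take $h_i=m-2t$ and place $t$ pairs between each two leaves. This gives $\lfloor(m-2t)/2\rfloor^{3t}$ modes.

**Example 2 (continued).** For $n\ge5$ let $t=\lfloor n/4\rfloor$. Take $h_i=1$ on $2t$ leaves and $h_i=2$ on the rest. This gives $2^{t(n-2t-1)}=2^{n^2/8-O(n)}$ modes.

## 4 Counting regular modes

### 4.1 A fixed number of leaves

The main result is that ladders are optimal to leading order in the exponent.

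**Theorem 4.1.** *Fix $n\ge3$. As $m\to\infty$, uniformly in $0<\delta\le1/2$,*
$$\log R_\delta(n,m)=\frac{n(n-2)}2\,m\log m+O\Big(m\log\frac{\log m}{\delta}\Big).$$

*Proof.* See Appendix 2.

In particular, the leading term is unchanged when $\delta$ tends to zero as $m^{-o(1)}$.

The proof reconstructs a mode from an unordered set of at most $nm/2$ cells. It also shows that these cells may be taken from a list of about $m^{n-1}$, rather than from all $m^n$. The list is produced by a form of correlation rounding [13, 14], and is used in the manner of hypergraph containers [7, 16]. A similar saving over the number of all pairings occurs in the counting of stable matchings [11].

**Example 1 (continued).** Taking $n=3$ gives $R_\delta(3,m)=m^{(3/2+o(1))m}$. Since $\ell$ is concave, each convex piece of a union of polytopes contains at most one strict local maximiser of $\ell$ on that union. An approximation of the kind proposed in [1] therefore needs at least $m^{(3/2-o(1))m}$ pieces if it is to retain every mode of every sample.

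### 4.2 Many leaves and the size of the sample

The same halving governs the case of many leaves. The length of a ladder is now limited by the sample size as well as by the number of cells.

**Theorem 4.2.** *Let $N\ge3$ and $\Lambda=\min\{m^n,\log N\}$. With $C$ absolute,*
$$R_\delta(n,m;N)\le\Lambda^{d/2+3}(nm/\delta)^{Cnm}.$$
*If $\delta$ is fixed and $n,m,N$ vary so that $\log(nm)=o(\log\Lambda)$ and $\log\Lambda=o(d)$, then*
$$\log R_\delta(n,m;N)\sim\tfrac12\,d\log\Lambda .$$

*Proof.* See Appendix 2.

**Example 2 (continued).** If $\log\log N/\log n\to\infty$ and $\log\log N=o(n)$, then $R_\delta(n,2;N)=(\log N)^{(1/2+o(1))n}$. With $\delta$ fixed and no restriction on $N$,
$$2^{n^2/8-O(n)}\le R_\delta(n,2)\le2^{n^2/2+O(n\log n)} .$$

## 5 Discussion and further work

This paper has (1) constructed samples with very many regular modes, (2) found the exact leading exponent for every fixed $n\ge3$, and (3) found a square root law in $\log N$ for models with many leaves.

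These are worst case results, and the extremal samples are enormous. This cannot be avoided: by Lemma 2.2, for fixed $n$ and $\delta$, having $m^{\alpha m}$ regular modes with $\alpha>0$ forces $\log N$ to be at least a positive power of $m$.

Two constants remain undetermined. If boundary and arbitrarily ill-conditioned modes are also counted, the tripod exponent is only shown to lie between $3/2$ and $6$. For binary leaves and unrestricted $N$, the coefficient of $n^2$ is only shown to lie between $1/8$ and $1/2$. The bipod is not identifiable, so it would need a different notion of regularity.

## Appendix 1: Proofs for Sections 2 and 3

**Proof of Lemma 2.1.** Take finitely many modes, and disjoint closed balls about them in which they are the unique maximisers over $\mathcal M$. For positive pseudo-counts $\alpha(c,x)$, let
$$\ell_\alpha=\ell+\sum_{c,x}\alpha(c,x)\log p(c,x).$$
This is at most $\ell$ and equals $-\infty$ on the boundary of the compact parameter space. In the interior it tends to $\ell$ as $\alpha\to0$. Hence, for all small $\alpha$, it has an interior local maximum over each ball.

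Varying $\alpha$ with $\sum\alpha$ fixed adds an arbitrary small linear function of the natural parameters. By Sard's theorem, all critical points may therefore be assumed nondegenerate.

Rescale the masses so that $w_1+w_2=1+\sum\alpha$. The critical equations become
$$\mu_{c,e}=\sum_{x\ni e}\{u_xr_c(x)+\alpha(c,x)\}.$$
Summing over $c$ expresses the class 2 masses as affine functions of the class 1 masses. This leaves $d+1$ unknowns, namely $w_1$ and the $\mu_{1,(i,a)}$ with $a\ne0$.

Each $r_1(x)$ is a ratio of polynomials of degree at most $2n-1$. Clearing denominators gives $d$ equations of degree at most $2nm^{n-1}$, and one of degree at most $2nm^n$. Nondegenerate critical points are isolated complex solutions, and Bézout's inequality bounds their number by the product of the degrees. ∎

**Proof of Lemma 2.2.** (a) Apply (2.3) to the indicator of class $c$ and level $e$. This gives $\sum_{x\ni e}u_xr_c(1-r_c)\le(1-\delta)\mu_{c,e}$. Subtract from (2.2).

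(b) Let $z=\mu_{c,e}$. Cells with $r_c<\delta/2$ contribute at most $\delta z/2$ to the sum in (a). So some cell has $r_c(x)\ge\delta/2$ and $u_x\ge\delta z/(2m^n)$. Thus
$$\delta u_x/2\le z\le2m^nu_x/\delta,\qquad \delta/(2N)\le z\le1 .$$
The same holds for $z=w_c$, on summing (a) and (2.2) over the levels of one leaf. These two ranges give the two bounds.

(c) If $p$ and $p'$ have the same fingerprint, then $\phi=\log(p'/p)$ is additive and $|\phi|\le2n\varepsilon\le\delta/4$. For $0\le t\le1$, the probabilities under $p_t$ are within a factor $\exp(\delta/2)$ of those under $p$. So are the conditional probabilities given $x$.

A variance is a minimum mean squared deviation, so variances change by at most the same factor. By (2.1) and (2.3),
$$\ell''(t)\le\{(1-\delta)\exp(\delta/2)-\exp(-\delta/2)\}\operatorname{Var}_p(\phi).$$
This is negative unless $\phi$ is constant. Since $\ell'(0)=\ell'(1)=0$, it follows that $p'=p$. ∎

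**Proof of Lemma 2.3.** Part (a) is immediate. For (b), let $r=r_{c(e)}(x)=s_e/(s_e+b_e(x))$. Outside the excluded set,
$$\frac{u_x}{s_e/4+\hat b(x)}\ge\exp(-\delta/8)\frac{\rho_e(x)}{1-3r/4}\ge(1-\delta/8)\,\rho_e(x)(1+3r/4).$$
Lemma 2.2(a) gives $\sum_x\rho_e(x)r\ge\delta$. Therefore
$$F(s_e/4)\ge(1-\delta/8)\big(1+\tfrac34\delta-\tfrac74\cdot\tfrac14\delta\big)>1+\delta/8 .$$
As $F$ is non-increasing, $\hat s_e\ge s_e/4$. ∎

**Proof of Lemma 3.1.** Posterior probabilities are unchanged when all masses are rescaled, so work with the unnormalised weights $v_x=\tau^{\omega(x)}$. Consider the arrays of masses with
$$\tfrac12\tau^{\gamma_{c,e}}\le\mu_{c,e}\le K\tau^{\gamma_{c,e}}$$
for which $w_c=\sum_a\mu_{c,(i,a)}$ does not depend on $i$. They form a compact convex set, which contains the array $\mu_{c,e}=\sum_{x\in S_c,\,x\ni e}v_x$. On this set $1/2\le w_c\le Km$.

Put $\eta=(2Km)^{-2}$. For $x\in S_c$, the posterior odds of $\bar c$ are at most $(2Km)^{2n}\tau^{g(x)}=\eta\tau^{g(x)-1}$. By (3.1),
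$$r_{\bar c}(x)\le\eta,\qquad v_xr_{\bar c}(x)\le\eta\tau^{\gamma_{\bar c,e}}\quad(e\in x).\tag{A.1}$$
Thus, for every $c$ and $e$, each term of $\sum_{x\ni e}v_xr_c(x)$ is at most $\tau^{\gamma_{c,e}}$, and one term is at least $(1-\eta)\tau^{\gamma_{c,e}}$. The EM map therefore preserves the set. Brouwer's theorem gives a fixed point, which after normalisation solves (2.2) and has the stated bounds.

It remains to check regularity. By (A.1), $v_xr_1(x)r_2(x)\le\eta\tau^{\gamma_{c,e}}$ for both $c$ and all $e\in x$. After normalisation,
$$\sum_{x\ni e}u_xr_1r_2\le2K\eta\,\mu_{c,e},\qquad\sum_xu_xr_1r_2\le2K\eta\,w_c .$$
Write an additive function as $\phi-E_p\phi=a_c+\sum_{e\in x}\phi_{c,e}$, with the term for each leaf centred within each class. Then
$$\operatorname{Var}_p\phi=\sum_cw_ca_c^2+\sum_{c,e}\mu_{c,e}\phi_{c,e}^2 .$$
By the Cauchy–Schwarz inequality,
$$\operatorname{Var}_p(\phi\mid x)=r_1r_2\{\phi(1,x)-\phi(2,x)\}^2\le(2n+2)\,r_1r_2\sum_c\Big(a_c^2+\sum_{e\in x}\phi_{c,e}^2\Big).$$
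So the left side of (2.3) is at most $4(n+1)K\eta\operatorname{Var}_p\phi\le\frac12\operatorname{Var}_p\phi$. ∎

**Proof of Theorem 3.1.** Call $(i,a)$ *common* if $a<h_i$, and call leaf $i$ *wide* if $h_i\ge2$. Let $B=6P$. Let $z^1$ be the zero cell, and let $z^2$ equal $1$ on the wide leaves and $0$ elsewhere.

For common $e=(i,a)$, prescribe $\gamma_{c,e}=0$ if $e\in z^c$. Otherwise prescribe
$$\gamma_{1,e}=B+6a\,h_1\cdots h_{i-1},\qquad\gamma_{2,e}=B .$$
All the non-zero values lie in $[B,2B)$.

*Base cells.* Place in $S_c$ the cell $z^c$ and all cells obtained from it by changing one coordinate to another common state. Give these the exponents $\omega=G_c$. All further cells will have $\omega\ge2B$, so the prescribed values are the minima of Definition 3.1.

A base cell $x\in S_c$ agrees with $z^c$ on at least two wide leaves, each of which contributes at least $B$ to $G_{\bar c}(x)$. Hence $G_{\bar c}(x)\ge2B>G_c(x)$. Also $\omega(x)+g(x)=G_{\bar c}(x)\ge\gamma_{\bar c,e}+B$ for every $e\in x$. Thus the two sets of base cells are disjoint and satisfy (3.1).

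*Ladders.* Fix a pair $\{e,f\}$ on leaves $i,j$. Let $y$ range over the $L=P/(h_ih_j)$ choices of common states on the other leaves. Let $x_y$ be the cell formed by $e$, $f$ and $y$, and put
$$\theta_y=\sum_{e'\in y}(\gamma_{2,e'}-\gamma_{1,e'}).$$
Modulo $B$, this equals $-6\sum_ly_lh_1\cdots h_{l-1}$. So the $\theta_y$ are distinct multiples of $6$, and $|\theta_y|\le2nB$.

At least $\lfloor L/2\rfloor$ of them have the same strict sign. Suppose this sign is positive; otherwise exchange the classes in what follows. For each $y$ with $\theta_y>0$, include the *rung* $x_y$ with exponent
$$\omega(x_y)=2B+\theta_y/2-1 .$$
These exponents are at least $2B+2$, and any two differ by at least $3$. Include also $x_{y_0}$ with exponent $2B$, where $y_0$ is the restriction of $z^2$. Note that $\theta_{y_0}\le0$.

Choose any rung, with exponent $t$ say. Place the rungs with $\omega\ge t$ in $S_1$. Place the other rungs and $x_{y_0}$ in $S_2$. Then both $e$ and $f$ have $\gamma_1=t$ and $\gamma_2=2B$, and a rung has $G_2-G_1=2(\omega-t)+2$. There are three cases.

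- A rung in $S_1$ has $g\ge2$ and $\omega+g>2B$.
- A rung in $S_2$ has $g=2(t-\omega)-2\ge4$ and $\omega+g=t+(t-\omega)-2\ge t+1$.
- The cell $x_{y_0}$ has $g\ge2t-4B\ge4$ and $\omega+g\ge2t-2B\ge t+2$.

This proves (3.1) at $e$ and $f$. At common levels it holds because $\omega\ge2B$. A ladder involves no other pair, so every simultaneous choice of rungs gives a stable partition.

*Modes.* At each point supplied by Lemma 3.1, and on each wide leaf, class 1 gives state $0$ probability above $1/2$, and class 2 does the same for state $1$.

By Kruskal's theorem [12] (see also [4]), a mixture of two independence distributions with positive weights, whose components differ on at least three leaves, has no other such representation apart from label switching. By compactness, nearby members of $\mathcal M$ then have nearby parameters, up to labels. Since the Hessian is negative definite, each of these points gives a mode.

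The partition is recovered from the posterior probabilities, with $z^1\in S_1$ fixing the labels. Hence the modes are distinct.

Finally, $\omega\le(n+2)B$ throughout. The integer counts $\tau^{\omega(x)-(n+2)B}$ give the bound on $N$. ∎

## Appendix 2: Proofs for Section 4

For the upper bounds, fix the sample and choose one $\delta$-regular parameter point for each $\delta$-regular mode. Write $Y_e=[s_e]$. By Lemma 2.2(c), a point is determined by its coarse data and all the $Y_e$. To *disclose* information at *cost* $M$ means to split the points under consideration into at most $M$ groups according to its value.

**Proof of Theorem 4.1.** For the lower bound, take all $h_i=m-2t$ within $2$ of $m/\log m$. Arrange the leaves in a cycle and place $t$ pairs between each two consecutive leaves. Theorem 3.1 gives $\lfloor(m-2t)^{n-2}/2\rfloor^{nt}$ modes. The logarithm of this number is $\frac12n(n-2)m\log m-O(m\log\log m)$.

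For the upper bound, put $\lambda=\delta^{-1}\log m$, and let $C$ denote constants depending only on $n$. It must be shown that there are at most $m^{n(n-2)m/2}\lambda^{Cm}$ points.

By Lemma 2.2(b), each entry of the fingerprint has at most $m^n\lambda^C$ values. This suffices when $\delta<1/m$. So assume that $\delta\ge1/m$ and that $m$ is large. Each entry then has at most $m^C$ values. In particular, disclosing a set of at most $Cm/\lambda$ levels, together with their $Y_e$, costs at most $C^m$.

*Step 1: passing to a weakly dependent family.* Define the *load* of a level $f$ as $\sum_e\rho_e\{x:x\ni f\}$. The loads sum to $n^2m$. Call $f$ *heavy* if its load exceeds $\lambda$. Disclose the coarse data, the set of heavy levels and their $Y_f$, at cost $\lambda^{Cm}$.

Within one resulting group, choose a non-empty subset $\mathcal F$ maximising
$$\log|\mathcal F|-\lambda^{-1}\sum_eH(Y_e),$$
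where $H$ is entropy under the uniform distribution on $\mathcal F$. Since $\sum_eH(Y_e)\le Cm\log m$, the group has at most $C^m|\mathcal F|$ members. It suffices to bound $|\mathcal F|$.

Let $W$ be any function on $\mathcal F$. Compare $\mathcal F$ with each fibre of $W$ and average over the fibres. The average logarithmic size of a fibre is $\log|\mathcal F|-H(W)$. This gives, for the mutual information,
$$\sum_eI(Y_e;W)\le\lambda H(W).\tag{A.2}$$

*Step 2: a short list of cells.* Put $\kappa=\lambda^{-7n}$ and $q=\kappa\lambda^{-5}$. A set $A$ of at most $n-1$ levels other than $e$ *informs* $e$ if $I(Y_e;Y_A)>\kappa$. Call $e$ *dense* if it is informed by $\lceil q^{1-n}\rceil$ pairwise disjoint sets.

Select each level independently with probability $q$. For dense $e$, the selection contains an informing set with probability at least $1/2$. Apply (A.2) with $W$ the list of selected values, and average over the selection:
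$$\tfrac12\kappa\,\#\{\text{dense levels}\}\le C\lambda qm\log m .$$
So there are at most $Cm\lambda^{-3}$ dense levels.

For any other $e$, let $\mathcal N(e)$ be the union of a maximal disjoint collection of informing sets. It has at most $\lambda^C$ elements and meets every informing set. Let $\mathcal C$ be the set of cells containing both some non-dense $e$ and a member of $\mathcal N(e)$. Then
$$|\mathcal C|\le\lambda^Cm^{n-1}.\tag{A.3}$$

Suppose that $e_1,\dots,e_j$, with $j\le n$, are distinct non-dense levels such that $e_l\notin\mathcal N(e_i)$ whenever $i<l$. By the chain rule, the Kullback–Leibler divergence of the joint law of the $Y_{e_i}$ from the product of its margins is at most $n\kappa$. By Pinsker's inequality, the total variation distance is less than $\lambda^{-3n}$. This gives the following property.

> $(*)$ Given one event concerning each $Y_{e_i}$, each of probability at least $\lambda^{-3}$, some member of $\mathcal F$ satisfies them all.

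*Step 3: levels that are cheap to disclose.* Fix a member of $\mathcal F$, and use primes for a uniformly random member.

Call $e$ *extreme* if $\Pr(Y_e'\ge Y_e)<2\lambda^{-3}$ or $\Pr(Y_e'\le Y_e)<2\lambda^{-3}$. Each level is extreme for at most a fraction $4\lambda^{-3}$ of the members. So at least half the members have at most $8nm\lambda^{-3}$ extreme levels, and it suffices to count these. Probabilities will still refer to all of $\mathcal F$.

Call a level *exceptional* if it is dense or extreme. Heavy levels are constant on $\mathcal F$, so they are not exceptional. The total load of the exceptional levels is therefore at most $Cm\lambda^{-2}$.

Put $D=\lceil(n+2)\varepsilon^{-1}\log m\rceil$ and $U_{ef}=\sum_{x\ni e,f}u_x$. Let $\mathcal K_0$ consist of the levels $e$ of the following three kinds.

1. The cells containing an exceptional level have $\rho_e$-measure above $\delta/8$. There are at most $Cm/\lambda$ such $e$, and they include all exceptional levels.
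2. $\Pr(|Y_e'-Y_e|\le D)\ge\lambda^{-3}$. At most $(2D+1)\lambda^3$ values of $Y_e$ have this property.
3. The level $e$ is not dense, and $m^{-n-1}s_e\le U_{ef}\le2s_e$ for some $f\in\mathcal N(e)$. This leaves at most $\lambda^C$ values of $Y_e$.

Disclose $\mathcal K_0$, the kinds of its levels and their values, at cost $\lambda^{Cm}$.

For $e\notin\mathcal K_0$, each of the events $Y_e'<Y_e-D$ and $Y_e'>Y_e+D$ has probability at least $\lambda^{-3}$. They imply $s_e'<m^{-n-2}s_e$ and $s_e'>m^{n+2}s_e$ respectively.

*Step 4: shared cells.* Pass through the levels outside $\mathcal K_0$ in decreasing order of $s_e$, with none marked at first. When $e$ is reached, call a level *waiting* if it lies outside $\mathcal K_0$, comes after $e$ and is unmarked.

Suppose that $e$ is unmarked and that the cells containing a waiting level have $\rho_e$-measure above $\delta/4$. As $e$ is not of the first kind, one such cell $x$ contains no exceptional level and has
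$$\rho_e(x)\ge\delta/(8m^{n-1})\ge m^{-n-1}.\tag{A.4}$$
Let $J$ consist of $e$ and the waiting levels of $x$. Record the triple $(x,e,J)$ and mark all of $J$. In every other case, do nothing at $e$.

The sets $J$ are disjoint and have at least two elements, so at most $nm/2$ triples are recorded. Each has the following three properties.

(i) *Every $f\in J$ has $c(f)=c(e)$ and $m^{-n-1}s_e\le s_f\le s_e$.*

Suppose that $c(f)\ne c(e)$. Then (2.2) gives $U_{ef}\le s_e+s_f$, and the same inequality holds at every member of $\mathcal F$. Together with (A.4), it gives $m^{-n-1}s_e\le U_{ef}\le2s_e$. As $e$ is not of the third kind, $f\notin\mathcal N(e)$.

By $(*)$, some member has $Y_e'<Y_e-D$ and $Y_f'<Y_f-D$. There $s_e'+s_f'<2m^{-n-2}s_e\le U_{ef}$, a contradiction. Hence $c(f)=c(e)$, and then $s_f\ge u_xr_{c(e)}(x)=\rho_e(x)s_e$.

(ii) *The cell $x$ belongs to $\mathcal C$.*

Suppose not, and pick $f\in J\setminus\{e\}$. By $(*)$, some member has $Y_e'<Y_e-D$ and $Y_f'>Y_f+D$, while each remaining level $f_1$ of $x$ has $Y_{f_1}'\ge Y_{f_1}$ if $c(f_1)=c(e)$, and $Y_{f_1}'\le Y_{f_1}$ otherwise.

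The coarse data agree, so (2.4) gives $b_e'(x)\le2m^{-n-2}b_e(x)$. Also $s_e'<m^{-n-2}s_e$. Thus $\rho_e'(x)\ge\frac12m^{n+2}\rho_e(x)>1$, which is impossible.

(iii) *Given the triple and the values on $x\setminus J$, there are at most $\lambda^C$ possibilities for the values on $J$.*

By (2.4) and (A.4), $\max\{s_e,b_e(x)\}$ lies between $u_x/2$ and $m^{n+1}u_x$. By (i), $b_e(x)$ is within a factor $m^C$ of a known multiple of $s_e^{1-|J|}$. Since $|J|\ge2$, this confines $\log s_e$ to two known intervals of length $C\log m$. Property (i) then confines the other values.

Now disclose the *unordered* set of triples. By (ii) and (A.3), they come from a fixed set of size at most $M=\lambda^Cm^{n-1}$. The cost is at most
$$\sum_{j\le nm/2}\binom Mj\le\Big(\frac{3M}{nm/2}\Big)^{nm/2}\le m^{n(n-2)m/2}\lambda^{Cm}.$$

*Step 5: reconstruction.* It remains to disclose the other values at cost $\lambda^{Cm}$, without disclosing their order. Let $\mathcal K$ be the set of levels disclosed so far, initially $\mathcal K_0$.

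If some triple has $x\setminus J\subseteq\mathcal K$ but $J\not\subseteq\mathcal K$, take the lexicographically first such triple and disclose the values on $J$. By (iii), this costs $\lambda^C$.

Otherwise, compute $\hat s_e$ for every $e\notin\mathcal K$. Use (2.5) for cells whose other levels all lie in $\mathcal K$, and $\hat b=\infty$ for the rest. By Lemma 2.3(a), $\hat s_e\le s_e$.

Let $e^*$ be the first level outside $\mathcal K$ in the order of Step 4. Every triple recorded at or before $e^*$ has $J\subseteq\mathcal K$. Indeed, each level of $x\setminus J$ lies in $\mathcal K_0$, precedes $e^*$, or was marked earlier. By induction these all lie in $\mathcal K$, and the present case then forces $J\subseteq\mathcal K$.

It follows that $e^*$ was unmarked when reached and produced no triple. Moreover, every other level outside $\mathcal K$ was waiting at that moment. So the cells with $\hat b=\infty$ have $\rho_{e^*}$-measure at most $\delta/4$, and Lemma 2.3(b) gives $\hat s_{e^*}\ge s_{e^*}/4$.

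Let $e$ maximise $\hat s_e$ over the levels outside $\mathcal K$, breaking ties lexicographically. This level is determined by what has been disclosed, and
$$\hat s_e\le s_e\le s_{e^*}\le4\hat s_{e^*}\le4\hat s_e .$$
Hence $Y_e$ can be disclosed at cost $\lambda^C$.

Each round enlarges $\mathcal K$, so there are at most $nm$ rounds. Multiplying all the costs gives the upper bound. ∎

**Proof of Theorem 4.2.** Put $T=nm/\delta$. Constants are now absolute.

Order the levels by decreasing $s_e$, and cut the list into *clusters* wherever $s_e$ falls by a factor greater than $8T$. For each leaf, let $V_i$ be the sum of $U_{(i,a)}$ over the levels $(i,a)$ whose smaller mass is in class 2. Then
$$w_1-V_i=\sum_a\pm s_{(i,a)}.\tag{A.5}$$

Call a cluster *simple* if all its levels lie on one leaf. Call it *anchored* if it contains a level with $s_e$ within a factor $2$ of some $|V_i-V_j|$. Call it *free* if it is neither.

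Disclose the coarse data, the order, the cuts and the types of the clusters. By Lemma 2.2(b), this costs $\Lambda^2T^{Cnm}$. Then disclose the $Y_e$ one cluster at a time, in order.

In an anchored cluster, each $\log s_e$ is within $1+nm\log(8T)$ of one of at most $n^2$ known numbers. The cost is $T^C$ per level. In a free cluster, the first level costs $\Lambda T^C$ and each later one costs $T^C$.

Let $e$ lie in a simple cluster. The other levels of a cell $x\ni e$ lie in other clusters. Choose $\hat b(x)$ as follows.

- If they all lie in earlier clusters, use (2.5).
- If some later level $f$ of $x$ has $c(f)=c(e)$, put $\hat b(x)=\infty$.
- Otherwise put $\hat b(x)=0$.

The masses $s_f$ in later clusters sum to at most $\delta s_e/8$. By (2.2), the cells of the second sort have $\rho_e$-measure at most $\delta/8$. Over the cells of the third sort, $\sum u_x(1-r_{c(e)}(x))\le\delta s_e/8$, so $F(s_e)\le1+\delta/8$. Both parts of Lemma 2.3 apply, and $Y_e$ costs $T^C$.

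It remains to show that there are at most $d/2+1$ free clusters. Let $e_i$ be the first level of leaf $i$ in the order, and let $e_j$ be the last of $e_1,\dots,e_n$.

Suppose that the cluster of $e_i$ contains neither $e_j$ nor a second level of leaf $i$. Subtract (A.5) for $j$ from (A.5) for $i$. Apart from $\pm s_{e_i}$, there are $2m-1$ terms on the right, each of size at most $s_{e_i}/(8T)$. So the cluster is anchored.

Consequently, in a free cluster not containing $e_j$, every leaf that appears does so through some level other than its first. At least two leaves appear, and there are only $d$ such levels in all. This proves the upper bound. Under the stated conditions, its logarithm is $(\frac12+o(1))\,d\log\Lambda$.

For the lower bound, note that the conditions force $n\to\infty$. Passing to subsequences, assume that $m$ is constant or that $m\to\infty$. Take $h=2$ in the first case and $h=\lceil m/\log m\rceil$ in the second. With $C$ as in Theorem 3.1, put
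$$\Lambda'=\frac{\Lambda}{Cn^3m\log m},\qquad \nu=\min\Big\{n,\Big\lfloor\frac{\log\Lambda'}{\log h}\Big\rfloor\Big\}.$$
Set $h_i=h$ on $\nu$ leaves and $h_i=1$ elsewhere. Then $\nu\ge3$ eventually, $\nu\log h\sim\log\Lambda$ and $\nu(h-1)=o(d)$.

Pair the remaining levels across different leaves until those left lie on a single leaf. Make these common, relabelling states if necessary. This gives $(\frac12-o(1))d$ pairs, with $h^\nu\le P\le m\Lambda'$. The sample of Theorem 3.1 then has size at most $N$, and each pair contributes a factor of at least $\lfloor h^\nu/(2m^2)\rfloor=\Lambda^{1-o(1)}$. ∎
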